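# Optimality conditions from few gradients for non-Lipschitz definable optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximate KKT conditions that are tested at one point outside the nonsmooth set fail already for the function $|x|$. We determine how many points are needed. Consider a problem in $n$ variables with a continuous objective and locally Lipschitz constraints, all definable in an o-minimal structure (for instance, semialgebraic) and $C^1$ outside a closed definable set of dimension $d<n$. We prove, with no constraint qualification, that every local minimizer satisfies an approximate KKT condition formed from the gradients at

$$q=\left\lceil \frac{n+1}{n-d}\right\rceil$$

nearby points of smoothness. The points may be taken as a translated and scaled copy of almost any configuration fixed in advance. For all $0\le d<n$, the number $q$ cannot be lowered, even for convex problems. When the objective is also bounded below, an augmented Lagrangian method that samples $q$ gradients per inner iteration is almost surely well defined, and its feasible accumulation points satisfy the condition. For locally Lipschitz objectives, its inner solver can be a standard form of gradient sampling, whose known analysis requires $n+1$ gradients.

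## 1 Introduction

This paper concerns the problem

$$\min_x\ f(x)+\Phi(x)\qquad\text{s.t.}\quad h(x)=0,\ \ g(x)\le 0, \tag{P}$$

with locally Lipschitz $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$, and a proper lower semicontinuous function $\Phi$.

Subgradients of $\Phi$ at a minimizer $x^*$ may be hard to compute, or may not exist. Andreani, Chagas, da Rosa and Secchin [4] therefore proposed to certify optimality at nearby points, where ordinary derivatives are available. They proved an approximate KKT (AKKT) condition, in the sense of [5], along a sequence $x^k\ne x^*$. Their theorem assumes that $f,g,h$ are smooth, that $x^*$ is an isolated singularity of $\Phi$, and that the limiting subdifferential $\partial\Phi(x^*)$ is empty. In [4, Remark 2] they observe that the condition fails for $|x|$, and they leave such cases open.

For $|x|$, one can average the gradients at two points. In general, Clarke's gradient formula [13] and its non-Lipschitz extensions [10, 16] express stationarity through convex hulls of nearby gradients; see [18] for a related sequential condition. Carathéodory's theorem then gives a certificate with $n+1$ points. If the nonsmooth set has codimension at least two, its complement is connected, and the Fenchel–Bunt theorem (see [6]) reduces the number to $n$. To our knowledge, no smaller general bound was available. Carathéodory's bound is the reason why gradient sampling methods work with at least $n+1$ gradients [9, 11, 12, 19], drawn afresh or accumulated over several iterations [14]. The least size of a certificate is also a lower bound on the bundle size in [21].

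We show that the right number is determined by the dimension $d$ of the nonsmooth set: $q$ points suffice in general exactly when

$$q\,(n-d)>n. \tag{1}$$

With the convention $\dim\emptyset=-1$, the two ends of this scale are Fermat's rule ($d=-1$, $q=1$) and Carathéodory's bound ($d=n-1$, $q=n+1$). Two points suffice whenever $d<n/2$. Intermediate values of $d$ are common. A sum of terms $\|A_jx-c_j\|^{1/2}$ with $\operatorname{rank}A_j\ge c$ is smooth outside a set of codimension at least $c$. The ordered eigenvalues of a real symmetric matrix are smooth outside a set of codimension two, and those of a Hermitian matrix outside a set of codimension three.

All our results concern definable data. They are as follows:

- Every limiting subgradient of a continuous function is a limit of convex combinations of $q$ gradients, with $q$ as in (1). The points can be required to form a copy of a prescribed generic configuration (Theorem 1).
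- Every local minimizer of (P) satisfies a $q$-point AKKT condition, with no constraint qualification (CQ). Continuity of $\Phi$ and the bound on $d$ are needed only near points where $\partial\Phi$ is nonempty (Theorem 2).
- For all $0\le d<n$, there is a convex semialgebraic problem for which no $q$ violating (1) works (Theorem 3).
- If the objective is continuous and bounded below, a safeguarded augmented Lagrangian (AL) method attains the condition at its feasible accumulation points using $q$ sampled gradients per inner iteration (Theorems 4 and 5).

Convex geometry has related counts, for points written as combinations of points on faces of given dimension [15, 20] and for sets with partial convexity properties [6]. For semiconcave functions, [1] relates limits of gradients to the size of the singular set. Those results rely on convexity properties that are absent here. Our argument is different. Inequality (1) says that $q$ generic translates of the nonsmooth set have no common point. A partition of unity then glues the $q$ translated gradient fields into one continuous field, and we show that this field has degree one near a strict minimizer.

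Section 2 collects the tools. Section 3 contains the optimality conditions, their sharpness and the algorithms, and Section 4 concludes.

**Notation.** The norm is Euclidean. We write $B(x,r)$ and $B[x,r]$ for open and closed balls, $z_+$ for the componentwise positive part, and $\Delta_q$ for the unit simplex in $\mathbb R^q$. The symbol $x^k\to_\Phi x$ means that $x^k\to x$ and $\Phi(x^k)\to\Phi(x)$. For a $C^1$ manifold $M$, $N_xM$ is the normal space at $x$ and $\nabla_MF(x)$ is the gradient of $F|_M$. The Lagrangian of (P) is $\mathcal L(x,\lambda,\mu)=f(x)+\Phi(x)+\lambda^Th(x)+\mu^Tg(x)$.

## 2 Mathematical background

### 2.1 Tools from variational analysis and degree theory

The limiting and horizon subdifferentials $\partial F$ and $\partial^\infty F$ are those of [22, Definition 8.3]. A vector $v$ is a *proximal subgradient* of $F$ at $\bar x$ if, for some $\sigma\geq0$ and all $x$ near $\bar x$,

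$$F(x)\ge F(\bar x)+v^T(x-\bar x)-\sigma\|x-\bar x\|^2 .$$

**Proposition 1** ([22, Corollary 8.47, Theorem 10.1, Exercise 10.10]). *Let $F$ be lower semicontinuous near $\bar x$ and finite at $\bar x$.*

*(i) Each $v\in\partial F(\bar x)$ is a limit of proximal subgradients at points $x^k\to_F\bar x$.*

*(ii) If $\Psi$ is Lipschitz near $\bar x$ and $\bar x$ is a local minimizer of $F+\Psi$, then $0\in\partial F(\bar x)+\partial\Psi(\bar x)$.*

We use the existence, excision and homotopy properties of the Brouwer degree, together with the following theorem of Amann.

**Proposition 2** ([2]). *Let $G$ be $C^1$ on an open set $O\subset\mathbb R^n$, and let $\alpha<\beta$. Suppose that $V=\{x\in O\mid G(x)<\beta\}$ is bounded and has its closure in $O$. Suppose also that*

$$\{x\in O\mid G(x)\le\alpha\}\subset B[x_0,r]\subset V$$

*for some $x_0$ and $r>0$, and that $\nabla G(x)\neq0$ whenever $\alpha\le G(x)\le\beta$. Then $\deg(\nabla G,V,0)=1$.*

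### 2.2 Definable sets and functions

We fix an o-minimal structure on the real field, and "definable" refers to it. The reader may think of semialgebraic sets and functions. From [25] we use closure under first-order formulas, the monotonicity theorem, definable choice, $C^1$ cell decomposition and the basic properties of dimension.

Cell decomposition in the plane has the following consequence, where $I$ is an open interval.

**(R)** Given a definable set $Q\subset I\times(0,1)$ and a definable function on $I\times(0,1)$, all but finitely many $s\in I$ admit $\epsilon>0$ such that the function is $C^1$ on the rectangle $[s-\epsilon,s+\epsilon]\times(0,\epsilon)$, and this rectangle is either contained in $Q$ or disjoint from $Q$.

**Proposition 3** ([24]). *Let $O$ be open and definable. Let $F:O\to\mathbb R$ and $e:O\to(0,\infty)$ be continuous and definable. Then there is a definable $C^1$ function $G$ with $|G-F|<e$ on $O$.*

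**Proposition 4** (Semismoothness [7]). *A locally Lipschitz definable function $F$ has directional derivatives $F'(x;w)$ everywhere. Moreover,*

$$F(y)-F(x)-\nabla F(y)^T(y-x)=o(\|y-x\|)$$

*as $y\to x$ through points of differentiability.*

The next lemma is standard, and we prove it for completeness.

**Lemma 1.** *Let $\varphi:I\times(0,1)\to\mathbb R$ be definable, and suppose that $\varphi_0(s)=\lim_{\delta\downarrow0}\varphi(s,\delta)$ is finite for all $s$. Then $\lim_{\delta\downarrow0}\partial_s\varphi(s,\delta)=\varphi_0'(s)$ for all but finitely many $s$.*

*Proof.* By (R) and the monotonicity theorem, the limit $\ell(s)=\lim_{\delta\downarrow0}\partial_s\varphi(s,\delta)-\varphi_0'(s)\in[-\infty,\infty]$ exists outside a finite set. If $\ell$ is nonzero at infinitely many points, then it is nonzero on an interval. After a change of sign, we then have $\ell>\eta$ at infinitely many points, for some $\eta>0$.

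By (R), the inequality $\partial_s\varphi-\varphi_0'>\eta$ holds on some rectangle $[s_1,s_2]\times(0,\epsilon)$ with $s_1<s_2$. Hence

$$[\varphi(s_2,\delta)-\varphi_0(s_2)]-[\varphi(s_1,\delta)-\varphi_0(s_1)]\ge\eta(s_2-s_1)$$

for $\delta<\epsilon$. The left side tends to zero with $\delta$, which is a contradiction. □

We also need a version of the projection formula of [8] for limits of gradients. Schechtman [23] proved such a formula for one definable family of approximations. The variant below allows convex combinations across several families.

**Lemma 2.** *Let $U\subset\mathbb R^n$ be open and definable. Let $F:U\to\mathbb R$ and finitely many functions $G_i:U\times(0,1)\to\mathbb R$ be definable, with $G_i(y,\delta)\to F(x)$ whenever $y\to x\in U$ and $\delta\downarrow0$. Define*

$$\Gamma(y,\delta)=\operatorname{conv}\{\nabla_yG_i(y,\delta)\mid G_i(\cdot,\delta)\text{ is differentiable at }y\},\qquad D(x)=\limsup_{y\to x,\ \delta\downarrow0}\Gamma(y,\delta).$$

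*(i) $F$ takes finitely many values on $\{x\in U\mid 0\in D(x)\}$.*

*(ii) $U$ has a finite partition into definable $C^1$ manifolds $M$ such that $F|_M$ is $C^1$ and $D(x)\subset\nabla_MF(x)+N_xM$ for all $x\in M$.*

*Proof.* The map $D$ is definable. We first show that, for definable curves $x(s)\in U$ and $v(s)\in D(x(s))$ on an open interval,

$$(F\circ x)'(s)=v(s)^Tx'(s)\quad\text{for all but finitely many }s. \tag{2}$$

Let

$$e(s,\delta)=\inf\{\|y-x(s)\|+\|w-v(s)\|\mid y\in U,\ w\in\Gamma(y,\delta)\}.$$

This function is definable. It is finite, because definable functions are differentiable on dense sets. Since $v(s)\in D(x(s))$, its lower limit as $\delta\downarrow0$ is zero. By the monotonicity theorem, $e(s,\delta)\to0$.

Definable choice now gives definable points $y(s,\delta)$, convex weights $\theta_i(s,\delta)$ and vectors

$$w(s,\delta)=\sum_{i:\,\theta_i>0}\theta_i(s,\delta)\nabla_yG_i(y(s,\delta),\delta)$$

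such that $y(s,\delta)\to x(s)$ and $w(s,\delta)\to v(s)$ as $\delta\downarrow0$. Put $\gamma_i(s,\delta)=G_i(y(s,\delta),\delta)$, which tends to $F(x(s))$. By Lemma 1, for all but finitely many $s$ we have $\partial_sy\to x'(s)$ and $\partial_s\gamma_i\to(F\circ x)'(s)$ for every $i$. For such $s$ and small $\delta$, the chain rule gives $w^T\partial_sy=\sum_i\theta_i\,\partial_s\gamma_i$. Letting $\delta\downarrow0$ proves (2).

(i) An infinite definable set of values contains an interval. On that interval, definable choice would give a curve with $F(x(s))=s$ and $0\in D(x(s))$. This contradicts (2) with $v=0$.

(ii) We show by induction on dimension that every definable subset of $U$ has such a partition. Finite sets pose no difficulty. By cell decomposition, it suffices to treat a $C^1$ cell $M$ of positive dimension on which $F$ is $C^1$. Let $M'\subset M$ be the definable set where the inclusion fails.

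Suppose that $\dim M'=\dim M$. By definable choice and cell decomposition, some nonempty open subset of $M$ carries a continuous definable selection $v(x)\in D(x)$ such that $v(x)-\nabla_MF(x)$ has a nonzero tangential component. Take a definable $C^1$ curve in this subset whose velocity at one point equals that component. By continuity, (2) fails on an interval, which is impossible.

Thus $\dim M'<\dim M$. In a cell decomposition of $M$ compatible with $M'$, the cells of dimension $\dim M$ are open in $M$ and miss $M'$. The induction hypothesis covers the other cells. □

## 3 Optimality away from the nonsmooth set

Throughout this section, $U\subset\mathbb R^n$ is open and definable, and $S\subset U$ is a relatively closed definable set of dimension $d<n$. In particular, $S$ is nowhere dense and has measure zero.

### 3.1 Subgradients as limits of $q$ gradients

**Definition 1.** *A* stencil *is a tuple $b=(b^1,\dots,b^q)\in(\mathbb R^n)^q$. It is* admissible *for $S$ if*

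$$\bigcap_{i=1}^q(S-\delta b^i)=\emptyset\quad\text{for all sufficiently small }\delta>0.$$

*For a function $F$ that is $C^1$ on $U\setminus S$ and for $x\in U$, let $D_bF(x)$ be the set of all limits*

$$\lim_k\ \sum_{i=1}^q\theta_i^k\,\nabla F(y^k+\delta_kb^i),$$

*where $y^k\to x$, $\delta_k\downarrow0$, $\theta^k\in\Delta_q$, and all the points $y^k+\delta_kb^i$ lie in $U\setminus S$.*

A diagonal argument shows that the graph of $D_bF$ is closed in $U\times\mathbb R^n$. Also, $D_b(F+\Psi)=D_bF+\nabla\Psi$ for every $C^1$ function $\Psi$. Condition (1) enters through the following lemma.

**Lemma 3.** *If $q(n-d)>n$, then almost every stencil is admissible for $S$.*

*Proof.* We may assume that $S\ne\emptyset$. The definable set

$$E=\{(s^1-x,\dots,s^q-x)\mid s^1,\dots,s^q\in S,\ x\in\mathbb R^n\}$$

has dimension at most $qd+n\le qn-1$. The sets $S-\delta b^i$ have a common point exactly when $\delta b\in E$.

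The set $\{(b,\delta)\mid\delta>0,\ \delta b\in E\}$ is in definable bijection with $E\times(0,\infty)$, so its dimension is at most $qn$. The stencils $b$ over which it has an infinite fiber therefore form a set of dimension at most $qn-1$. Every other stencil has $\delta b\in E$ for only finitely many $\delta>0$, and is admissible. □

**Theorem 1.** *Let $F:U\to\mathbb R$ be continuous, definable and $C^1$ on $U\setminus S$, and let $b$ be admissible for $S$. Then $U$ has a finite partition into definable $C^1$ manifolds $M$, on each of which $F$ is $C^1$, such that*

$$\partial F(x)\ \subset\ D_bF(x)\ \subset\ \nabla_MF(x)+N_xM\qquad\text{for all }x\in M. \tag{3}$$

*In particular, every $v\in\partial F(x)$ is a limit of convex combinations of $\lceil(n+1)/(n-d)\rceil$ gradients taken at points of $U\setminus S$ that tend to $x$.*

*Proof.* Functions on $U$ are extended by zero outside $U$. The second inclusion follows from Lemma 2(ii) with $G_i(y,\delta)=F(y+\delta b^i)$. The last assertion follows from the first inclusion and Lemma 3. We prove the first inclusion in four steps.

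*Step 1: reduction to a strict minimizer.* By Proposition 1(i) and the closedness of the graph of $D_bF$, it suffices to treat a proximal subgradient $v$ at a point $\bar x$. Admissibility is unaffected by translating $S$, so we take $\bar x=0$. For large $\sigma$, the function

$$H(x)=F(x)-F(0)-v^Tx+\sigma\|x\|^2$$

vanishes at $0$ and is positive at all other points of some ball $B[0,R]\subset U$. Since $D_bH(0)=D_bF(0)-v$, we must show that $0\in D_bH(0)$.

*Step 2: no combination vanishes on an annulus.* By Proposition 3, there is a definable $C^1$ function $G_0$ on $U\times(0,1)$ with $|G_0(y,\delta)-H(y)|<\delta$. Put $G_i(y,\delta)=H(y+\delta b^i)$ for $i=1,\dots,q$. Let $\Gamma$ and $D$ be the maps of Lemma 2 for $H$ and $G_0,\dots,G_q$.

By Lemma 2(i), $H$ takes finitely many values on $\{x\mid 0\in D(x)\}$. Shrink $R$ so that $H$ is smaller on $B[0,R]$ than every positive one of these values. Then $0\notin D(x)$ for $0<\|x\|\le R$. By compactness, for each $r_0\in(0,R)$ and all sufficiently small $\delta$,

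$$0\notin\Gamma(x,\delta)\quad\text{whenever } r_0\le\|x\|\le R. \tag{4}$$

*Step 3: the degree of the smooth approximation.* Let $\beta=\frac12\min_{\|x\|=R}H(x)$, and choose $r\in(0,R)$ with $H<\beta/2$ on $B[0,r]$. Let $\alpha=\frac12\min_{r\le\|x\|\le R}H(x)$, so that $0<\alpha<\beta/4$. Take any $r_0\in(0,r)$ with $H<\alpha/2$ on $B[0,r_0]$. Fix $\delta<\min\{r_0,\alpha/2\}$ so small that (4) holds, that $B[0,R]+\delta b^i\subset U$ for all $i$, and that the sets $S-\delta b^i$ have no common point.

The function $G=G_0(\cdot,\delta)$ satisfies

- $G>\beta$ for $\|x\|=R$, and $G<\beta$ for $\|x\|\le r$;
- $G>\alpha$ for $r\le\|x\|\le R$, and $G<\alpha$ for $\|x\|\le r_0$.

By (4), the critical points of $G$ in $B[0,R]$ lie in $B(0,r_0)$, where $G<\alpha$. Proposition 2 with $O=B(0,R)$, followed by excision, gives

$$\deg(\nabla G,B(0,R),0)=1. \tag{5}$$

*Step 4: a continuous field made of $q$ gradients.* For $x\in B[0,R]$, put $d_i(x)=\min\{1,\operatorname{dist}(x+\delta b^i,S)\}$. By the choice of $\delta$, $\max_jd_j(x)>0$. Define

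$$\omega_i(x)=\Big(d_i(x)-\tfrac12\max_jd_j(x)\Big)_+,\qquad\theta_i(x)=\frac{\omega_i(x)}{\sum_j\omega_j(x)}.$$

These weights are continuous, and $\theta_i$ vanishes in a neighborhood of every $x$ with $x+\delta b^i\in S$. Hence the field

$$W(x)=\sum_{i:\,\theta_i(x)>0}\theta_i(x)\,\nabla H(x+\delta b^i)$$

is continuous on $B[0,R]$, however fast $\nabla H$ grows near $S$.

Both $W(x)$ and $\nabla G(x)$ belong to the convex set $\Gamma(x,\delta)$. By (4), the segment between them misses $0$ when $r_0\le\|x\|\le R$. Homotopy invariance and (5) give $\deg(W,B(0,R),0)=1$. Thus $W(y)=0$ for some $y$, and $\|y\|<r_0$ by (4).

Points $y+\delta b^i$ with zero weight may lie in $S$. Since $S$ is nowhere dense, an arbitrarily small change of $y$ moves all $q$ points out of $S$. With the weights kept fixed, the combination of gradients then has norm below $r_0$. As $r_0$ can be taken arbitrarily small and $\delta<r_0$, we obtain $0\in D_bH(0)$. □

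**Example 1.** *Neither continuity nor definability can be omitted. Let $F_1(0)=0$ and $F_1(x)=1+x$ for $x\neq0$. Let $F_2(x)=x+K(|x|)$ on $(-1,1)$, where $K$ is the Cantor function. The first function is semialgebraic and lower semicontinuous, and the second is continuous. Both have a local minimum at $0$; for $F_2$ this holds because $K(t)/t\to\infty$ as $t\downarrow0$. Yet both have derivative $1$ outside a closed null set.*

The second inclusion in (3) is the reason for using stencils. With unrestricted points, convex combinations of large gradients can erase the smooth part of the objective. Examples of this kind go back to [10].

**Example 2.** *Let $\Phi(x)=\big|\,\|x\|-1\big|^{1/2}$ on $U=\mathbb R^2\setminus\{0\}$, and let $S$ be the unit circle. On the ray through a unit vector $e$, the gradient $\nabla\Phi$ takes every value $te$ with $|t|$ large, at a point close to $S$. Fix $x\in S$ and a vector $v$ not parallel to $x$. For distinct unit vectors $e_1,e_2\to x$, we can write $2v=t_1e_1+t_2e_2$ with $|t_1|,|t_2|\to\infty$. Thus unrestricted averages of two gradients have every vector as a limit, and they declare every point of $S$ stationary for $f+\Phi$, whatever the smooth function $f$.*

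*In contrast, (3) shows that $D_b\Phi(x)$ lies in the normal line to $S$ at all but finitely many $x\in S$. At those points, $0\in D_b(f+\Phi)(x)$ forces the derivative of $f$ along the circle to vanish.*

### 3.2 Approximate optimality

Let $x^*$ be feasible for (P), with $\Phi(x^*)$ finite. We work under the following assumption.

**(A1)** The functions $f,\Phi,g,h$ are definable and are $C^1$ on $U\setminus S$. The function $\Phi$ is finite and continuous on $U$. Every point $x$ sufficiently close to $x^*$ with $\partial\Phi(x)\ne\emptyset$ belongs to $U$.

For definable data with $\Phi$ finite and continuous, (A1) always holds with $U=\mathbb R^n$ and some $S$. Closed definable sets on which $\partial\Phi$ is empty may be removed from $U$, and then they do not contribute to $d$.

**Definition 2.** *The point $x^*$ is a* $q$-AKKT point *if there are points $x^{k,i}\in U\setminus(S\cup\{x^*\})$, $i=1,\dots,q$, weights $\theta^k\in\Delta_q$ and multipliers $(\lambda^k,\mu^k)\in\mathbb R^m\times\mathbb R^p_+$ such that $x^{k,i}\to_\Phi x^*$ for each $i$, $\mu^k_j=0$ whenever $g_j(x^*)<0$, and*

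$$\sum_{i=1}^q\theta_i^k\,\nabla_x\mathcal L(x^{k,i},\lambda^k,\mu^k)\to0. \tag{6}$$

*It is a $q$-AKKT point* along the stencil $b$ *if, in addition, $x^{k,i}=y^k+\delta_kb^i$ for some $y^k$ and some $\delta_k\downarrow0$.*

The same multipliers are used at all $q$ points. The requirement $x^{k,i}\neq x^*$ can always be met by a small common translation of the points, because the data are $C^1$ on the open set $U\setminus S$. We do not mention it again.

**Theorem 2.** *Let $x^*$ be a local minimizer of (P), and suppose that (A1) holds. If $q(n-d)>n$, then $x^*$ is a $q$-AKKT point along every admissible stencil, and hence along almost every stencil. No CQ is required.*

*Proof.* We start with the penalization used in [4, 5]. Choose $r>0$ such that $x^*$ minimizes $f+\Phi$ over the feasible points of $B[x^*,r]$. Let $z^k$ minimize over this ball the lower semicontinuous function

$$F_k(x)=f(x)+\Phi(x)+\frac k2\big(\|h(x)\|^2+\|g(x)_+\|^2\big)+\frac12\|x-x^*\|^2 .$$

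Then $F_k(z^k)\le(f+\Phi)(x^*)$. Since $f+\Phi$ is bounded below on the ball, every accumulation point $\bar z$ of $\{z^k\}$ is feasible. Lower semicontinuity gives

$$(f+\Phi)(\bar z)+\tfrac12\|\bar z-x^*\|^2\le(f+\Phi)(x^*),$$

so $\bar z=x^*$. Thus $z^k\to x^*$. The bound on $F_k(z^k)$ and lower semicontinuity also give $\Phi(z^k)\to\Phi(x^*)$.

For large $k$, the point $z^k$ is an unconstrained local minimizer of $F_k$. Proposition 1(ii) shows that $\partial\Phi(z^k)\neq\emptyset$, so $z^k\in U$. On $U$, the function $F_k$ is continuous, definable and $C^1$ outside $S$. Theorem 1 therefore gives $0\in D_bF_k(z^k)$.

Put $\lambda^k=kh(z^k)$ and $\mu^k=kg(z^k)_+$. For large $k$, we have $\mu_j^k=0$ whenever $g_j(x^*)<0$. At $y\in U\setminus S$,

$$\nabla F_k(y)-\nabla_x\mathcal L(y,\lambda^k,\mu^k)=k\,h'(y)^T\big(h(y)-h(z^k)\big)+k\,g'(y)^T\big(g(y)_+-g(z^k)_+\big)+y-x^*,$$

where $h'$ and $g'$ are the Jacobians. They are locally bounded, so for fixed $k$ the first two terms on the right tend to zero as $y\to z^k$.

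Using $0\in D_bF_k(z^k)$ and the continuity of $\Phi$ at $z^k$, we can now choose $\theta^k\in\Delta_q$ and points $x^{k,i}=y^k+\delta_kb^i\in U\setminus S$ such that $\delta_k$, $\|x^{k,i}-z^k\|$ and $|\Phi(x^{k,i})-\Phi(z^k)|$ are below $1/k$, and

$$\Big\|\sum_i\theta_i^k\,\nabla_x\mathcal L(x^{k,i},\lambda^k,\mu^k)\Big\|\le\frac1k+\|z^k-x^*\|.$$

This proves (6). Almost every stencil is admissible by Lemma 3. □

**Remark 1.** *Consider the setting of [4, Theorem 3], with definable data and $\nabla\Phi$ continuous away from $x^*$. We may take $U$ to be a punctured ball and $S=\emptyset$. Then $q=1$, and we recover that theorem. If instead $\Phi$ is continuous and the data have an isolated singularity at $x^*$, as in [4, Remark 2], then $d=0$ and two points suffice in every dimension.*

We next show that (1) cannot be weakened. For $n=1$, the function constructed below is a multiple of $|x|$.

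**Theorem 3.** *Let $0\le d<n$. There are a convex semialgebraic function $\Phi:\mathbb R^n\to\mathbb R$ and a number $\kappa>0$ with the following properties.*

*(i) The origin minimizes $\Phi$.*

*(ii) The set $S$ where $\Phi$ is not differentiable is closed and has dimension $d$, and $\Phi$ is $C^1$ outside $S$.*

*(iii) If $q(n-d)\le n$, then every convex combination of $q$ gradients of $\Phi$ has norm at least $\kappa$.*

*For such $q$, the origin is not a $q$-AKKT point of the problem of minimizing $\Phi$.*

*Proof.* Put $c=n-d$ and fix $0<\eta<1/(n+1)$. Let $a_0,\dots,a_n\in\mathbb R^n$ be affinely independent vectors with zero sum, and write $Ax=(a_0^Tx,\dots,a_n^Tx)$.

*Construction.* Let $J$ range over the subsets of $\{0,\dots,n\}$ with $c+1$ elements. For $s\in\mathbb R^{n+1}$, put $\sigma_J(s)=\sum_{j\in J}s_j$. On the cone $P=\{s\mid\sigma_J(s)\ge0\text{ for all }J\}$, define

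$$\chi(s)=\Big(\sum_J\frac1{\sigma_J(s)}\Big)^{-1},$$

with $\chi(s)=0$ if some $\sigma_J(s)$ vanishes. This is a multiple of a harmonic mean of linear forms, so it is continuous, concave and positively homogeneous. Where $\chi>0$, we have

$$0\le\frac{\partial\chi}{\partial s_i}=\sum_{J\ni i}\Big(\frac{\chi}{\sigma_J}\Big)^2\le1. \tag{7}$$

The set $C=\{s\in P\mid\|(-s)_+\|\le\eta\chi(s)\}$ is a closed convex cone, and $\mathbb R^{n+1}_+\subset C\subset P\subset\{s\mid\sum_is_i\ge0\}$. With $\mathbf 1=(1,\dots,1)$, define

$$\Phi(x)=\min\{t\mid t\mathbf 1-Ax\in C\}.$$

These inclusions give $0\le\Phi(x)\le\max_ia_i^Tx$. Hence $\Phi$ is finite, convex and semialgebraic, and (i) holds.

*The nonsmooth set.* Put $s(x)=\Phi(x)\mathbf 1-Ax$, and let $S$ be the closed set $\{x\mid\chi(s(x))=0\}$. If $x\in S$, then $s(x)\ge0$ and $\sigma_J(s(x))=0$ for some $J$. So all indices in $J$ attain $\max_ia_i^Tx$. Conversely, if all indices in some $J$ attain this maximum, then $\sigma_J(s(x))\ge0$ forces $\Phi(x)=\max_ia_i^Tx$, and $x\in S$. Thus $S$ is the set where at least $c+1$ indices attain the maximum. Its dimension is $n-c=d$.

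Let $x\in S$, with $J$ as above, and let $j\in J$. On $C$ we have $s_j\ge-\eta\chi(s)\ge-\eta\sigma_J(s)$. Hence

$$\Phi(y)\ \ge\ \frac{\big(a_j+\eta\sum_{i\in J}a_i\big)^Ty}{1+\eta(c+1)}\quad\text{for all }y,$$

with equality at $y=x$. This gives $c+1\geq2$ distinct subgradients, so $\Phi$ is not differentiable at $x$.

*The gradients.* Let $x\notin S$ and $s=s(x)$, and put $\psi(s)=\eta\chi(s)-\|(-s)_+\|$. All $\sigma_J(s)$ are positive, so the minimality of $\Phi(x)$ gives $\psi(s)=0$. In particular $(-s)_+\ne0$. Thus $\psi$ is $C^1$ near $s$, with

$$\nabla\psi(s)=w+\eta\nabla\chi(s),\qquad w=\frac{(-s)_+}{\|(-s)_+\|}.$$

This vector is nonnegative, and its entries sum to at least $1$. By the implicit function theorem and the continuity of $\Phi$, the function $\Phi$ is $C^1$ near $x$, with

$$\nabla\Phi(x)=\sum_{i=0}^n\pi_ia_i,\qquad\pi=\frac{\nabla\psi(s)}{\mathbf 1^T\nabla\psi(s)}\in\Delta_{n+1}.$$

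This completes the proof of (ii).

Since all $\sigma_J(s)$ are positive, $w$ has at most $c$ nonzero entries. By (7), at most $c$ entries of $\pi$ exceed $\eta$. If $qc\le n$, then any $q$ such vectors $\pi$ have a common index at which all of them are at most $\eta$. Every convex combination of $q$ gradients therefore lies in the compact set

$$\Big\{\sum_i\pi_ia_i\ \Big|\ \pi\in\Delta_{n+1},\ \min_i\pi_i\le\eta\Big\}.$$

This set omits the origin, whose barycentric coordinates all equal $1/(n+1)>\eta$. This proves (iii). □

Passing to the limit in (6) gives pointwise conditions. For a map $\Psi$, let $\mathcal J\Psi(x^*)$ be the set of limits of its Jacobians at points of $U\setminus S$ tending to $x^*$. A cone is *pointed* if a finite sum of its elements vanishes only when all of them vanish.

**Corollary 1.** *Suppose that (A1) holds and that $x^*$ is a $q$-AKKT point. In both statements below, $\theta\in\Delta_q$, $\mu\ge0$, and $\mu_j=0$ whenever $g_j(x^*)<0$.*

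*(i) If $\Phi$ is Lipschitz near $x^*$, then there are $\theta$, matrices $J_1,\dots,J_q\in\mathcal J(f+\Phi,h,g)(x^*)$ and $(\lambda_0,\lambda,\mu)\neq0$ with $\lambda_0\ge0$ such that*

$$\sum_{i=1}^q\theta_iJ_i^T(\lambda_0,\lambda,\mu)=0.$$

*(ii) If $\partial\Phi(x^*)=\emptyset$ and $\partial^\infty\Phi(x^*)$ is pointed, then there are $\theta$, vectors $w^1,\dots,w^q\in\partial^\infty\Phi(x^*)$, matrices $J_1,\dots,J_q\in\mathcal J(h,g)(x^*)$ and $(\lambda,\mu)\ne0$ such that*

$$\sum_{i=1}^q\big(w^i+\theta_iJ_i^T(\lambda,\mu)\big)=0.$$

*Proof.* (i) The Jacobians are bounded. Divide (6) by $\|(1,\lambda^k,\mu^k)\|$ and pass to a convergent subsequence.

(ii) Since $x^{k,i}\to_\Phi x^*$ and $\partial\Phi(x^*)=\emptyset$, we have $\|\nabla\Phi(x^{k,i})\|\to\infty$ for each $i$. Therefore

$$M_k=\|(\lambda^k,\mu^k)\|+\sum_i\theta_i^k\|\nabla\Phi(x^{k,i})\|\to\infty.$$

Along a subsequence, the weights and the Jacobians of $(h,g)$ converge, $(\lambda^k,\mu^k)/M_k\to(\lambda,\mu)$, and $\theta_i^k\nabla\Phi(x^{k,i})/M_k\to w^i\in\partial^\infty\Phi(x^*)$. Dividing (6) by $M_k$ gives the stated equation, with $\|(\lambda,\mu)\|+\sum_i\|w^i\|=1$. If $(\lambda,\mu)=0$, then $\sum_iw^i=0$ with some $w^i\ne0$, contrary to pointedness. □

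Together with Theorem 2, part (i) refines Clarke's multiplier rule [13] for definable data, since the full convex hull is replaced by combinations of $q$ terms. Part (ii) is a $q$-term form of the horizon condition in [4, 17].

### 3.3 Application to an augmented Lagrangian method

We now compute $q$-AKKT points from function values and gradients alone. The inner solver has two variants. Variant A is gradient sampling [11] with a limited line search and without the gradient at the current iterate; see [19, Section 4.3] and [9, Section 4.2] for these devices. Variant B samples copies of a stencil and adds a random search step, which allows non-Lipschitz functions.

**Algorithm 1** Gradient sampling with $q$ samples

The data are a function $F$, a point $z^0$, numbers $r,\varepsilon>0$ and $\beta\in(0,1)$. Variant B also takes an admissible stencil $b$, scaled so that $\|b^i\|\le1$. Start with $j=0$.

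**Step 1 (Sampling).** In variant A, draw $y^1,\dots,y^q$ independently and uniformly from $B(z^j,r)$. In variant B, draw $(y,\delta)$ uniformly from $B(z^j,r/2)\times(0,r/2)$ and put $y^i=y+\delta b^i$.

**Step 2 (Stopping test).** Let $u$ be the element of least norm in $\operatorname{conv}\{\nabla F(y^1),\dots,\nabla F(y^q)\}$. If $\|u\|\le\varepsilon$, return $z^j$, the points $y^i$ and convex weights representing $u$.

**Step 3 (Line search).** Put $z^{j+1}=z^j-tu$, where $t$ is the largest element of $\{1,2^{-1},\dots,2^{-j}\}$ such that

$$F(z^j-tu)<F(z^j)-\beta t\|u\|^2. \tag{8}$$

If there is no such $t$, put $z^{j+1}=z^j$.

**Step 4 (Variant B only).** Replace $z^{j+1}$ by $y$ if $F(y)<F(z^{j+1})$ and

$$F(y)<F(z^j)-\beta\varepsilon\|y-z^j\|. \tag{9}$$

**Step 5.** Increase $j$ by one and return to Step 1.

The usual analysis approximates the shortest vector in the convex hull of all gradients over a ball, using $n+1$ samples. For variant A we approximate a steepest descent direction instead.

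**Theorem 4.** *Let $F:\mathbb R^n\to\mathbb R$ be continuous, definable, bounded below, and $C^1$ outside a closed definable set $S$ of dimension $d<n$. If $q(n-d)>n$, then variant B stops almost surely. If $F$ is also locally Lipschitz, the same holds for variant A.*

*The bound on $q$ is exact: if $q(n-d)\le n$, then for the function of Theorem 3 and $\varepsilon<\kappa$, no choice of $q$ points passes the stopping test.*

*Proof.* The last assertion is Theorem 3(iii). We prove the others.

Almost surely, no sample lies in $S$. Describe the draw in Step 1 by its position $\xi_j$ relative to $z^j$. That is, $\xi_j=(y^i-z^j)_i$ in variant A and $\xi_j=(y-z^j,\delta)$ in variant B. The $\xi_j$ are independent and uniform on a fixed open set $\Xi$.

*Claim.* For every $x$ there is $\xi\in\Xi$ such that, for $z^j=x$ and $\xi_j=\xi$, all samples lie outside $S$ and one of the following holds:

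- (a) $\|u\|<\varepsilon$;
- (b) inequality (8) holds for some $t=2^{-l}$ with $l\geq0$ an integer;
- (c) the variant is B and (9) holds.

*Variant B.* Suppose that some $y\in B(x,r/2)$ satisfies (9) with $z^j=x$. Take any $\delta\in(0,r/2)$ and perturb $y$ so that the samples avoid $S$. This gives (c). Otherwise, $x$ is a local minimizer of $F+\beta\varepsilon\|\cdot-x\|$. By Proposition 1(ii), $\partial F(x)$ contains a vector of norm at most $\beta\varepsilon<\varepsilon$. Theorem 1 then gives (a).

*Variant A.* Let $L$ be a Lipschitz constant of $F$ on $B[x,r]$. For $s>0$, let $y_s$ minimize $F(y)+\|y-x\|^2/(2s)$ over this ball, and put $v_s=(x-y_s)/s$. Comparison with $y=x$ gives $\|v_s\|\le2L$. For small $s$, the point $y_s$ is therefore interior, and $v_s\in\partial F(y_s)$. Fix a sequence $s\downarrow0$ along which $v_s\to v$.

Compare $y_s$ with $x-s\alpha v$, where $\alpha\ge0$. Subtracting $F(x)$, dividing by $s$ and taking the limit gives

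$$F'(x;-v)+\tfrac12\|v\|^2\le\alpha F'(x;-v)+\tfrac{\alpha^2}2\|v\|^2 .$$

So the right side is minimal at $\alpha=1$, which means that

$$F'(x;-v)=-\|v\|^2. \tag{10}$$

By Theorem 1, there are points $y_s^1,\dots,y_s^q\notin S$ within distance $s^2$ of $y_s$ such that some convex combination of their gradients is within distance $s$ of $v_s$. Let $u_s$ be the shortest convex combination of these gradients. Then $\limsup\|u_s\|\le\|v\|$. If $v=0$, we obtain (a).

Suppose that $v\neq0$. We have $(y_s^i-x)/s\to-v$, and the gradients are bounded. Proposition 4 and (10) give

$$\nabla F(y_s^i)^Tv=-\frac{F(y_s^i)-F(x)}s+o(1)\to\|v\|^2\qquad(i=1,\dots,q).$$

Hence $u_s^Tv\to\|v\|^2$. Together with $\limsup\|u_s\|\le\|v\|$, this yields $u_s\to v$. By (10), some $t=2^{-l}$ satisfies $F(x-tv)<F(x)-\beta t\|v\|^2$. The same inequality holds with $u_s$ in place of $v$ for small $s$. This gives (b) and proves the claim.

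*Termination.* The vector $u$ depends continuously on the samples outside $S$, and the inequalities in the claim are strict. So every $x$ has an open neighborhood $V_x$, a nonempty open set $\Xi_x\subset\Xi$ and a number $\kappa_x>0$ with the following property. If $j$ is large enough, $z^j\in V_x$ and $\xi_j\in\Xi_x$, then the algorithm either stops or achieves $F(z^{j+1})\le F(z^j)-\kappa_x$. Indeed, in case (b), an iteration that does not stop accepts a step of at least $2^{-l}$ and decreases $F$ by at least $\beta2^{-l}\varepsilon^2$. In case (c), Step 4 ensures that $F(z^{j+1})\le F(y)$.

Choose countably many sets $V_x$ that cover $\mathbb R^n$. By the conditional Borel–Cantelli lemma, almost surely the following holds for each of them: if $z^j\in V_x$ infinitely often, then $z^j\in V_x$ and $\xi_j\in\Xi_x$ occur together infinitely often.

Suppose that such a run does not stop. Each iteration satisfies

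$$F(z^{j+1})\le F(z^j)-\beta\varepsilon\|z^{j+1}-z^j\|.$$

Since $F$ is bounded below, $\{z^j\}$ converges, and so it eventually stays in one of the chosen sets $V_x$. Then $F$ decreases by $\kappa_x$ infinitely often, which is impossible. □

The outer iteration is the safeguarded scheme of [3], also used in [4]. The sampling radius must shrink in relation to the penalty parameter.

**Algorithm 2** Safeguarded AL method with sampled gradients

Fix $\tau\in(0,1)$, $\gamma>1$, $\rho_1>0$, tolerances $\varepsilon_k\downarrow0$, a point $x^0$ and a nonempty bounded set $\Lambda\subset\mathbb R^m\times\mathbb R_+^p$. Repeat the following for $k=1,2,\dots$

**Step 1 (Subproblem).** Choose $(\bar\lambda^k,\bar\mu^k)\in\Lambda$. Apply Algorithm 1 to

$$L_k(x)=f(x)+\Phi(x)+\frac{\rho_k}2\left(\Big\|h(x)+\frac{\bar\lambda^k}{\rho_k}\Big\|^2+\Big\|\Big(g(x)+\frac{\bar\mu^k}{\rho_k}\Big)_+\Big\|^2\right),$$

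with $z^0=x^{k-1}$, $\varepsilon=\varepsilon_k$ and $r=\varepsilon_k/(1+\rho_k)$. Denote its output by $x^k$, $x^{k,1},\dots,x^{k,q}$ and $\theta^k$.

**Step 2 (Penalty parameter).** Let $R_k=\|(h(x^k),\min\{-g(x^k),\bar\mu^k/\rho_k\})\|$. Keep $\rho_{k+1}=\rho_k$ if $k=1$ or $R_k\le\tau R_{k-1}$. In the remaining case, choose $\rho_{k+1}\geq\gamma\rho_k$.

**Theorem 5.** *Suppose that $f,\Phi,g,h$ are definable and $C^1$ outside a closed definable set $S$ of dimension $d<n$, that $\Phi$ is finite and continuous, and that $f+\Phi$ is bounded below. Let $q(n-d)>n$. Run Algorithm 2 with variant B and a fixed admissible stencil $b$ or, if $\Phi$ is locally Lipschitz, with variant A.*

*Then, almost surely, every subproblem terminates and every feasible accumulation point of $\{x^k\}$ is a $q$-AKKT point. With variant B, it is a $q$-AKKT point along $b$.*

*Proof.* Each $L_k$ satisfies the assumptions of Theorem 4, so almost surely all subproblems terminate. Let $x^*=\lim_{k\in K}x^k$ be feasible. Since $\|x^{k,i}-x^k\|<\varepsilon_k/(1+\rho_k)$ and $\Phi$ is continuous, $x^{k,i}\to_\Phi x^*$ along $K$. Define

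$$\lambda^k=\bar\lambda^k+\rho_kh(x^k),\qquad\mu^k=(\bar\mu^k+\rho_kg(x^k))_+ .$$

For $y\notin S$ we have $\nabla L_k(y)=\nabla_x\mathcal L\big(y,\bar\lambda^k+\rho_kh(y),(\bar\mu^k+\rho_kg(y))_+\big)$. If $L$ is a Lipschitz constant of $(h,g)$ near $x^*$, then for large $k\in K$,

$$\|\nabla L_k(x^{k,i})-\nabla_x\mathcal L(x^{k,i},\lambda^k,\mu^k)\|\le L^2\rho_k\|x^{k,i}-x^k\|\le L^2\varepsilon_k .$$

By the stopping test, the sum in (6) has norm at most $(1+L^2)\varepsilon_k$.

Now let $g_j(x^*)<0$. If $\rho_k\to\infty$, then $\bar\mu_j^k/\rho_k\to0$ because $\Lambda$ is bounded. If $\{\rho_k\}$ is bounded, then $R_k\to0$ by Step 2. Since $-g_j(x^k)$ has a positive limit along $K$, we again get $\bar\mu_j^k/\rho_k\to0$ along $K$. In both cases $\mu_j^k=0$ for large $k\in K$. Hence $x^*$ is a $q$-AKKT point.

In variant B, the samples have the form $y^k+\delta_kb^i$ with $0<\delta_k<\varepsilon_k$, which gives the last assertion. □

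## 4 Conclusions

For continuous definable problems with locally Lipschitz constraints, optimality can be certified without a CQ and without derivative information on the nonsmooth set. If that set has dimension $d$, the worst-case number of points is exactly $\lceil(n+1)/(n-d)\rceil$. For definable data, the one-point condition of [4] and the case left open there correspond to $d=-1$ and $d=0$. The same number is the least sample size that guarantees termination of Algorithm 1 on the classes of functions in Theorem 4.

Our algorithmic results are qualitative. Fewer samples make each iteration cheaper, but we give no bound on the number of iterations. When $d=n-1$, as for a typical maximum of smooth functions, Theorem 3 shows that $n+1$ points may be necessary. We do not know whether the bound (1) remains sufficient for locally Lipschitz functions that are not definable.

## References

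[1] P. Albano and P. Cannarsa. Structural properties of singularities of semiconcave functions. *Annali della Scuola Normale Superiore di Pisa, Classe di Scienze*, 28(4):719–740, 1999.

[2] H. Amann. A note on degree theory for gradient mappings. *Proceedings of the American Mathematical Society*, 85(4):591–595, 1982.

[3] R. Andreani, E. G. Birgin, J. M. Martínez, and M. L. Schuverdt. On augmented Lagrangian methods with general lower-level constraints. *SIAM Journal on Optimization*, 18(4):1286–1309, 2007.

[4] R. Andreani, V. R. Chagas, M. da Rosa, and L. D. Secchin. A note on optimality conditions for optimization problems with empty limiting subdifferentials. Preprint, 2026.

[5] R. Andreani, G. Haeser, and J. M. Martínez. On sequential optimality conditions for smooth constrained optimization. *Optimization*, 60(5):627–641, 2011.

[6] I. Bárány and R. Karasev. Notes about the Carathéodory number. *Discrete & Computational Geometry*, 48(3):783–792, 2012.

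[7] J. Bolte, A. Daniilidis, and A. S. Lewis. Tame functions are semismooth. *Mathematical Programming*, 117:5–19, 2009.

[8] J. Bolte, A. Daniilidis, A. S. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM Journal on Optimization*, 18(2):556–572, 2007.

[9] J. V. Burke, F. E. Curtis, A. S. Lewis, M. L. Overton, and L. E. A. Simões. Gradient sampling methods for nonsmooth optimization. In *Numerical Nonsmooth Optimization*. Springer, 2020. arXiv:1804.11003.

[10] J. V. Burke, A. S. Lewis, and M. L. Overton. Approximating subdifferentials by random sampling of gradients. *Mathematics of Operations Research*, 27(3):567–584, 2002.

[11] J. V. Burke, A. S. Lewis, and M. L. Overton. A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. *SIAM Journal on Optimization*, 15(3):751–779, 2005.

[12] J. V. Burke and Q. Lin. Convergence of the gradient sampling algorithm on directionally Lipschitz functions. arXiv:2107.04918, 2021.

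[13] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, New York, 1983.

[14] F. E. Curtis and X. Que. An adaptive gradient sampling algorithm for non-smooth optimization. *Optimization Methods and Software*, 28(6):1302–1324, 2013.

[15] M. G. Dobbins. A point in a $nd$-polytope is the barycenter of $n$ points in its $d$-faces. *Inventiones Mathematicae*, 199:287–292, 2015.

[16] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Clarke subgradients for directionally Lipschitzian stratifiable functions. *Mathematics of Operations Research*, 40(2):328–349, 2015.

[17] L. Guo and J. J. Ye. Necessary optimality conditions and exact penalization for non-Lipschitz nonlinear programs. *Mathematical Programming*, 168(1):571–598, 2018.

[18] E. S. Helou, S. A. Santos, and L. E. A. Simões. A new sequential optimality condition for constrained nonsmooth optimization. *SIAM Journal on Optimization*, 30(2):1610–1637, 2020.

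[19] K. C. Kiwiel. Convergence of the gradient sampling algorithm for nonsmooth nonconvex optimization. *SIAM Journal on Optimization*, 18(2):379–388, 2007.

[20] J. Lawrence and V. Soltan. Carathéodory-type results for faces of convex sets. *Discrete & Computational Geometry*, 55, 2016.

[21] A. S. Lewis and C. Wylie. A simple Newton method for local nonsmooth optimization. arXiv:1907.11742, 2019.

[22] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, Berlin, 1998.

[23] S. Schechtman. The gradient's limit of a definable family of functions admits a variational stratification. arXiv:2402.08272, version of 2026.

[24] A. Thamrongthanyalak. Definable smoothing of continuous functions. *Illinois Journal of Mathematics*, 57(3):801–815, 2013.

[25] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
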